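# A SHORT PROOF OF THE GENERALIZED GRADIENT FORMULA FOR LOCALLY LIPSCHITZ SPECTRAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $\lambda(X)$ be the vector of eigenvalues of a Hermitian matrix $X$, and let $f$ be a symmetric function that is Lipschitz near $\lambda(X)$. A theorem of Lewis (1996) expresses the Clarke generalized gradient of $f\circ\lambda$ at $X$ through that of $f$ at $\lambda(X)$, with no convex hull in the formula. We prove this theorem by maximizing a generic diagonal linear functional over the generalized gradient. The maximizer must be diagonal, and this gives both inclusions at once. The argument needs no derivatives of eigenvalues, no trace inequality, no majorization and no separate proof of convexity. The gradient formula for differentiable $f$ is proved along the way, by polynomial interpolation. Both proofs also apply to real symmetric matrices.

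*Key words.* Spectral function, eigenvalue, Clarke generalized gradient, commutation principle.

## 1. Introduction and notation.

Many objectives in matrix optimization are symmetric functions of the eigenvalues. Two theorems of Lewis (1996) reduce their first-order calculus to that of functions of $n$ real variables, even at matrices with repeated eigenvalues. This paper gives short proofs of both, under the original hypotheses.

We write $\mathscr H_n$ for the Euclidean space of $n\times n$ Hermitian matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and associated norm $\|\cdot\|$. The vector $\lambda(X)\in\mathbb R^n$ lists the eigenvalues of $X$ in nonincreasing order, and $\operatorname{Diag}\nu$ is the diagonal matrix formed from a vector $\nu$. We set

$$\mathscr U(X)=\{U \text{ unitary}\mid X=U^*(\operatorname{Diag}\lambda(X))U\}.$$

A subset of $\mathbb R^n$, or a function on such a subset, is *symmetric* if permutations of the coordinates leave it unchanged. Throughout, $\Omega\subset\mathbb R^n$ is open and symmetric, $f\colon\Omega\to\mathbb R$ is symmetric, and $F=f\circ\lambda$ is the associated *spectral function*. Differentiability is meant in the sense of Fréchet.

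**THEOREM 1.1** (Lewis 1996, Theorem 1.1). *Let $X\in\mathscr H_n$ satisfy $\lambda(X)\in\Omega$. Differentiability of $F$ at $X$ is equivalent to differentiability of $f$ at $\lambda(X)$, and when these hold,*

$$F'(X)=U^*(\operatorname{Diag}f'(\lambda(X)))U\qquad\text{for every }U\in\mathscr U(X).\tag{1.2}$$

Now let $h$ be a real function that is Lipschitz near a point $x$ of a Euclidean space. Its Clarke directional derivative and generalized gradient are

$$h^\circ(x;z)=\limsup_{y\to x,\ t\downarrow0}\frac{h(y+tz)-h(y)}{t},\qquad \partial h(x)=\{v\mid\langle v,z\rangle\le h^\circ(x;z)\text{ for all }z\}.\tag{1.3}$$

The main theorem is the following.

**THEOREM 1.4** (Lewis 1996, Theorem 1.4). *Let $X\in\mathscr H_n$ satisfy $\lambda(X)\in\Omega$, and let $f$ be Lipschitz near $\lambda(X)$. Then*

$$\partial F(X)=\{U^*(\operatorname{Diag}\gamma)U\mid\gamma\in\partial f(\lambda(X)),\ U\in\mathscr U(X)\}.$$

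Lewis derives Theorem 1.1 from a differentiability theorem for sums of the largest eigenvalues. For Theorem 1.4 he computes $F^\circ$ in every Hermitian direction, which identifies $\partial F(X)$ with the convex hull of the right-hand side. He then removes the convex hull using Fan's convexity theorem, the description of majorization by doubly stochastic matrices, and Birkhoff's theorem.

Later treatments pass through other subdifferentials. Lewis (1999) and Ciligot-Travain and Traore (2002) first obtain the Fréchet and limiting formulas, and reach the Clarke formula by a further argument. Drusvyatskiy and Paquette (2018) shorten the first stage considerably, using Moreau envelopes and the von Neumann–Theobald trace inequality. For the Clarke formula they obtain the inclusion "$\supset$" and refer to Lewis (1999, §§7–8) for the converse (see Remark 4.3 of their arXiv version). Lourenço and Takeda (2020) treat Euclidean Jordan algebras, using majorization and directional derivatives of eigenvalues. Bùi, Bùi and Clason (2025) work in an abstract setting where the trace inequality is an axiom. These papers also contain results on non-Lipschitz functions, which we do not consider.

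Our proof of Theorem 1.4 examines $F^\circ$ only at a diagonal matrix, and only in diagonal directions with distinct entries. In such a direction, a limit of gradients that attains $F^\circ$ must itself be diagonal. Its diagonal is then a common maximizer for the two convex sets that we need to identify, so their support functions agree.

Several ingredients are borrowed. The subsequence argument in Lemma 3.3 comes from the proof of Theorem 3.3 in Lewis (1996). Reduction to diagonal subgradients by commutativity appears in Lewis (1999). Lemma 3.4 is an instance of the *commutation principle* (Ramírez, Seeger and Sossa 1993, Gowda and Jeong 2017). The calculation behind it goes back at least to Hunt (1956), and is familiar in the study of invariant convex sets (Biliotti, Ghigi and Heinzner 2016). Our proof of Theorem 1.1 subtracts an invariant polynomial, as Grabovsky, Hijab and Rivin (2003, Lemma 4) do at the zero matrix in their work on higher smoothness. The contribution here is the observation that these elementary devices suffice for both theorems.

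Besides elementary calculus and the fact that a nonempty compact convex set is determined by its support function, we use three textbook results.

**(a)** Commuting Hermitian matrices have a common orthonormal basis of eigenvectors.

**(b)** Weyl's inequality $|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|$ holds for all $X,Y\in\mathscr H_n$ and all $i$ (Bhatia 1997, Corollary III.2.6). In particular, $F$ has open domain, and it is Lipschitz near $X$ whenever $f$ is Lipschitz near $\lambda(X)$.

**(c)** Let $h$ be Lipschitz near $x$. Call $v$ a *limiting gradient* of $h$ at $x$ if $h'(x_k)\to v$ for some points of differentiability $x_k\to x$. Then $\partial h(x)$ is nonempty and compact, it is the convex hull of the limiting gradients, and $h^\circ(x;z)=\max\{\langle v,z\rangle\mid v\in\partial h(x)\}$ (Clarke 1983, Proposition 2.1.2 and Theorem 2.5.1). Consequently this maximum is attained at a limiting gradient.

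## 2. The differentiable case.

The symmetry of $f$ gives

$$f(\nu)=F(U^*(\operatorname{Diag}\nu)U)\qquad\text{for all }\nu\in\Omega\text{ and all unitary }U.\tag{2.1}$$

This settles one direction of Theorem 1.1. For the other, we match $F$ to first order with the trace of a polynomial.

**PROOF OF THEOREM 1.1.** Put $\mu=\lambda(X)$ and take any $U\in\mathscr U(X)$. If $F$ is differentiable at $X$, then (2.1) and the chain rule show that $f$ is differentiable at $\mu$.

Conversely, suppose that $\gamma=f'(\mu)$ exists, and let $e^1,\dots,e^n$ be the standard basis of $\mathbb R^n$. If $\mu_i=\mu_j$, then $f(\mu+te^i)=f(\mu+te^j)$ for small $t$, so $\gamma_i=\gamma_j$. By interpolation there is therefore a real polynomial $p$ with $p'(\mu_i)=\gamma_i$ for all $i$. The function $g(\nu)=f(\nu)-\sum_i p(\nu_i)$ has $g'(\mu)=0$, and

$$F(Y)=\operatorname{tr}p(Y)+g(\lambda(Y)).$$

Since $\lambda$ is Lipschitz, $g(\lambda(Y))=g(\mu)+o(\|Y-X\|)$, so the second term has gradient zero at $X$. The first term has gradient $p'(X)$, because

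$$\operatorname{tr}(X+Z)^m=\operatorname{tr}X^m+m\operatorname{tr}(X^{m-1}Z)+O(\|Z\|^2)\qquad(m\ge1).$$

Hence $F'(X)$ exists and equals $p'(X)=U^*(\operatorname{Diag}\gamma)U$. □

## 3. The locally Lipschitz case.

Assume the hypotheses of Theorem 1.4, and write

$$\mu=\lambda(X),\qquad M=\operatorname{Diag}\mu.$$

If a linear isometry $T$ leaves a function $h$ invariant, then (1.3) gives $h^\circ(Tx;Tz)=h^\circ(x;z)$, and hence $\partial h(Tx)=T\partial h(x)$. We need two cases of this:

$$\partial F(U^*MU)=U^*\,\partial F(M)\,U\qquad\text{for every unitary }U,\tag{3.1}$$

$$P\,\partial f(\mu)=\partial f(\mu)\qquad\text{for every permutation matrix }P\text{ with }P\mu=\mu.\tag{3.2}$$

We begin by passing to the limit in the gradient formula.

**LEMMA 3.3.** *Every element of $\partial F(M)$ commutes with $M$. If a diagonal matrix $\operatorname{Diag}\eta$ is a limiting gradient of $F$ at $M$, then $\eta\in\partial f(\mu)$.*

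**PROOF.** Let $G=\lim F'(Y_k)$ be a limiting gradient, with $Y_k\to M$, and choose $U_k\in\mathscr U(Y_k)$. After passing to a subsequence, $U_k$ converges to a unitary matrix $U$. Since $\lambda(Y_k)\to\mu$, we have $M=U^*MU$, so $U$ commutes with $M$. By Theorem 1.1,

$$\operatorname{Diag}f'(\lambda(Y_k))=U_kF'(Y_k)U_k^*\to UGU^*.$$

Thus $G=U^*(\operatorname{Diag}\gamma)U$, where $\gamma=\lim f'(\lambda(Y_k))$ lies in $\partial f(\mu)$. All three factors commute with $M$, so $G$ does too. Taking convex combinations proves the first assertion, by (c).

Suppose now that $G=\operatorname{Diag}\eta$. As $U$ commutes with $M$, it is block diagonal, with one block for each run of equal entries of $\mu$. Corresponding blocks of $\operatorname{Diag}\eta$ and $\operatorname{Diag}\gamma$ are therefore similar, and so have the same diagonal entries up to order. Hence $\eta=P\gamma$ for a permutation matrix $P$ with $P\mu=\mu$, and (3.2) gives $\eta\in\partial f(\mu)$. □

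The next lemma supplies diagonal limiting gradients.

**LEMMA 3.4.** *Let $Z=\operatorname{Diag}\rho$, where $\rho\in\mathbb R^n$ has distinct entries. Then every maximizer $G$ of $\langle Z,\cdot\rangle$ over $\partial F(M)$ is diagonal.*

**PROOF.** The matrix $A=ZG-GZ$ satisfies $A^*=-A$. It commutes with $M$, because $Z$ does and, by Lemma 3.3, so does $G$. For real $t$, the matrix $e^{tA}$ is therefore unitary and commutes with $M$, so $e^{tA}Ge^{-tA}\in\partial F(M)$ by (3.1). Since $G$ is a maximizer,

$$0=\frac{d}{dt}\Big|_{t=0}\langle Z,e^{tA}Ge^{-tA}\rangle=\operatorname{tr}\big(Z(AG-GA)\big)=\operatorname{tr}\big((GZ-ZG)A\big)=\operatorname{tr}A^*A.$$

Thus $0=A_{ij}=(\rho_i-\rho_j)G_{ij}$ for all $i,j$, and $G$ is diagonal. □

We can now identify the diagonal elements of $\partial F(M)$.

**THEOREM 3.5.** *The set $\Gamma=\{\gamma\in\mathbb R^n\mid\operatorname{Diag}\gamma\in\partial F(M)\}$ equals $\partial f(\mu)$.*

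**PROOF.** Let $\rho\in\mathbb R^n$ have distinct entries, and put $Z=\operatorname{Diag}\rho$. By (c), the maximum of $\langle Z,\cdot\rangle$ over $\partial F(M)$ equals $F^\circ(M;Z)$ and is attained at a limiting gradient. By Lemma 3.4 this limiting gradient has the form $\operatorname{Diag}\eta$, and by Lemma 3.3,

$$\eta\in\Gamma\cap\partial f(\mu).$$

The vector $\eta$ maximizes $\langle\rho,\cdot\rangle$ over both sets. For $\gamma\in\Gamma$,

$$\langle\rho,\gamma\rangle=\langle Z,\operatorname{Diag}\gamma\rangle\le F^\circ(M;Z)=\langle\rho,\eta\rangle.$$

For $\gamma\in\partial f(\mu)$,

$$\langle\rho,\gamma\rangle\le f^\circ(\mu;\rho)\le F^\circ(M;Z)=\langle\rho,\eta\rangle.$$

Here the second inequality holds because, by (2.1), the difference quotients defining $f^\circ(\mu;\rho)$ are among those defining $F^\circ(M;Z)$.

So $\Gamma$ and $\partial f(\mu)$ are nonempty compact convex sets whose support functions agree at every vector with distinct entries. Such vectors are dense in $\mathbb R^n$, and both support functions are continuous. The two sets are therefore equal. □

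**PROOF OF THEOREM 1.4.** For every $U\in\mathscr U(X)$, equation (3.1) gives $\partial F(X)=U^*\partial F(M)U$. By Theorem 3.5, it follows that

$$U^*(\operatorname{Diag}\gamma)U\in\partial F(X)\iff\gamma\in\partial f(\mu).$$

It remains to check that each $G\in\partial F(X)$ has the form $U^*(\operatorname{Diag}\gamma)U$ for some $U\in\mathscr U(X)$ and $\gamma\in\mathbb R^n$. By (3.1) and Lemma 3.3, $G$ commutes with $X$. Choose a common orthonormal basis of eigenvectors, ordered so that the eigenvalues of $X$ are nonincreasing, and take these vectors as the columns of $U^*$. □

In particular, the set on the right in Theorem 1.4 is convex, since $\partial F(X)$ is. This convexity is a separate step in Lewis (1996, Theorem 3.12), and here it is a consequence.

**EXAMPLE.** Take $n=2$, $f(\nu)=\max\{\nu_1,\nu_2\}$ and $X=0$. Then $\partial f(0)$ is the segment joining $e^1$ and $e^2$, so $\partial F(0)$ consists of the positive semidefinite matrices of trace one. If $\rho_1>\rho_2$, the only maximizer of $\langle\operatorname{Diag}\rho,\cdot\rangle$ over this set is $\operatorname{Diag}e^1$. If $\rho_1=\rho_2$, every element is a maximizer, including the nondiagonal ones. This is why the proof of Theorem 3.5 works with distinct entries and reaches the other directions by continuity.

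Theorems 1.1 and 1.4 also hold for real symmetric matrices, with orthogonal matrices in place of unitary ones. The proofs are unchanged: (a) holds over the reals, and the matrix $A$ in Lemma 3.4 is then real and skew-symmetric, so $e^{tA}$ is orthogonal.

## References

Bhatia, R. (1997). *Matrix Analysis*. Springer, New York.

Biliotti, L., A. Ghigi and P. Heinzner (2016). Invariant convex sets in polar representations. *Israel J. Math.* **213** 423–441. arXiv:1411.6041.

Bùi, H. T., M. N. Bùi and C. Clason (2025). Variational analysis in spectral decomposition systems. arXiv:2510.11433.

Ciligot-Travain, M. and S. Traore (2002). On subgradients of spectral functions. *J. Convex Anal.* **9** 401–414.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley, New York.

Drusvyatskiy, D. and C. Paquette (2018). Variational analysis of spectral functions simplified. *J. Convex Anal.* **25** 119–134. Preprint by D. Drusvyatskiy and C. Kempton, arXiv:1506.05170.

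Gowda, M. S. and J. Jeong (2017). Commutation principles in Euclidean Jordan algebras and normal decomposition systems. *SIAM J. Optim.* **27** 1390–1402.

Grabovsky, Y., O. Hijab and I. Rivin (2003). Differentiability of functions of matrices. arXiv:math/0310086.

Hunt, G. A. (1956). A theorem of Elie Cartan. *Proc. Amer. Math. Soc.* **7** 307–308.

Lewis, A. S. (1996). Derivatives of spectral functions. *Math. Oper. Res.* **21** 576–588.

Lewis, A. S. (1999). Nonsmooth analysis of eigenvalues. *Math. Programming* **84** 1–24.

Lourenço, B. F. and A. Takeda (2020). Generalized subdifferentials of spectral functions over Euclidean Jordan algebras. *SIAM J. Optim.* **30** 3387–3414. arXiv:1902.05270.

Ramírez, H., A. Seeger and D. Sossa (2013). Commutation principle for variational problems on Euclidean Jordan algebras. *SIAM J. Optim.* **23** 687–694.
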